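\documentclass[a4paper,10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\eop}{\hspace*{\fill}\ensuremath{\Box}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Rit}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\tv}{d_{\rm TV}}
\newcommand{\one}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\begin{center}
{\Large\bf Nonparametric regression residuals are a recentred\\[1mm]
independent sample, in total variation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
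\end{center}


\vskip0.3cm\noindent
Consider $n$ observations $(X_i,Y_i)$ from the model
$$
Y=m(X)+\eps,
$$
with a covariate in $\Rit^d$, an unknown function $m$ and an error of density $f$. Inference on $f$ has to use residuals, and these are dependent. The aim of this paper is to determine when they can be treated as an independent sample.

Earlier work treats this question one statistic at a time. For the empirical distribution function, see Akritas and Van Keilegom (2001) and M\"uller, Schick and Wefelmeyer (2009). The expansion in the latter paper says that, up to $o_\prob(n^{-1/2})$, the residuals have the same empirical distribution function as the centred errors $\eps_i-\bar\eps$. For particular density estimators, see Cheng (2005), Efromovich (2005), Plancade (2009) and Gy\"orfi and Walk (2013). Samb (2010, 2012) studies the kernel estimator built from leave-one-out residuals, through a Taylor expansion of its kernel. These results do not describe the fine structure of the residuals, which matters for spacings, rough kernels or small bandwidths.

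We give one answer for all statistics of the unordered residuals in an interval. Let $J$ be a compact interval on which $f>0$, and take the leave-one-out Nadaraya--Watson residuals with a nonnegative kernel. We show that those falling in $J$ can be coupled so as to be \emph{equal}, with probability tending to one, to the points in $J$ of a recentred i.i.d.\ sample. This holds in every dimension, for a merely continuous $m$, and without any rate of convergence for the regression fit. The first step acts only through a one-dimensional density, that of a residual picked at random. This yields a necessary and sufficient condition for replacing the residuals by the true errors. We also prove finite sample bounds for general, possibly nonlinear, smoothers. We are not aware of an earlier total variation approximation of this kind for the residuals themselves.

The proof describes how to move one residual while all the others in $J$ stay exactly in place. This gives a version of the Papangelou intensity of the residual point process. Such intensities are used for process approximation by Schuhmacher and Stucki (2014) and Decreusefond and Vasseur (2018), following Barbour and Brown (1992). Their $L^1$ type of bound would here cover only windows of length $o(n^{-1/2})$. We use $L^2$ bounds instead, in the spirit of Kontoyiannis, Harremo\"es and Johnson (2005). That forgetting labels can create near independence was observed in another setting by Han and Niles-Weed (2024).

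\section{Construction of the residual process}

Let $\widehat m_{in}$ be an estimator of $m(X_i)$ which does not use $Y_i$. Let $\cN\subset\{1,\dots,n\}$ be a set of $N$ indices, chosen from the covariates. The main example is that of Samb (2012):
\begin{equation}\label{NW}
\widehat m_{in}=\frac{1}{nb_0^d\widehat g_{in}}\sum_{j\ne i}Y_jK_0\Big(\frac{X_j-X_i}{b_0}\Big),
\quad
\widehat g_{in}=\frac1{nb_0^d}\sum_{j\ne i}K_0\Big(\frac{X_j-X_i}{b_0}\Big),
\quad
\cN=\{i:X_i\in\cX_0\},
\end{equation}
with $\widehat m_{in}=0$ if $\widehat g_{in}=0$. Unless stated otherwise, the covariates are held fixed. For $i\in\cN$, the fitting error $D_i=\widehat m_{in}-m(X_i)$ is then a function of $(\eps_j)_{j\neq i}$, and the residual is $\widehat\eps_i=\eps_i-D_i$. We put $D_i=0$ for $i\notin\cN$. If $\eps_i$ has density $f_i$, define
$$
\Xi=\sum_{i\in\cN}\delta_{\widehat\eps_i},
\qquad
\bar f(x)=\frac1N\sum_{i\in\cN}\esp f_i(x+D_i),
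\qquad
\lambda=N\bar f .
$$
Thus $\Xi$ is the unordered set of residuals and $\bar f$ is their average marginal density. We write $\Xi_B$ for the restriction of a point process to $B$, $\Xi(\phi)=\int\phi\,d\Xi$, and $|B|$ for Lebesgue measure. The total variation distance between the laws of two random elements is denoted by $\tv$. We compare $\Xi$ with the following processes.

\begin{itemize}
\item $\Pi$ is a Poisson process of intensity $\lambda$, and $\Xi^*$ consists of $N$ i.i.d.\ points of density $\bar f$.
\item Given a partition of $J$ into finitely many intervals, called bins, $\cR\Xi_J$ keeps the number of points in each bin. It redraws the points independently from $\bar f$ conditioned on the bin.
\item For a density $f^\circ$, the \emph{recentred sample} $\Xi^\circ[f^\circ]$ consists of the points $\eps_i^*-(\bar\eps^*-\esp\eps_1^*)$. Here $\eps_1^*,\dots,\eps_N^*$ are i.i.d.\ with density $f^\circ$ and $\bar\eps^*$ is their average.
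\end{itemize}

\section{Assumptions}

For a nonnegative array $a$ with at least two indices, let $\|a\|$ be the largest sum obtained by fixing any one index and summing over all the others. For a matrix, this is the largest row or column sum. Let $J$ be a compact interval of positive length, $J^t$ its closed $t$-neighbourhood, and $I=J^\rho$. The constants $\rho>0$ and $L\ge2$ are fixed. Set
$$
W_{ij}=\sup|\partial_jD_i|,\qquad w=\max_{i,j}W_{ij}.
$$

\noindent$\bf(A_1)$ {\it The errors are independent with $\Var(\eps_i)\le L$. Their densities are $C^2$, with $f_i,|f_i'|,|f_i''|\le L$ on $\Rit$ and $f_i\ge1/L$ on $I$.}

\medskip\noindent$\bf(A_2)$ {\it $N\ge n/L$. The functions $D_i$ are $C^3$ and, for $k=1,2,3$, the array $(\sup|\partial_{j_1}\cdots\partial_{j_k}D_i|)_{i,j_1,\dots,j_k}$ has norm at most $L$.}

\medskip\noindent$\bf(A_3)$ {\it $\|W\|\max_i\prob(\eps_i\in I)\le1-1/L$.}

\medskip
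For a linear smoother, the derivative bounds in $(A_2)$ reduce to $\|W\|\le L$. Assumption $(A_3)$ holds whenever $I$ is short enough. If $\|W\|\le1$, it holds with no restriction on length after enlarging $L$, because $(A_1)$ gives $\prob(\eps_i\notin I)\ge L^{-3}$. The next assumption concerns a sequence of linear smoothers as $n\to\infty$.

\medskip\noindent$\bf(A_4)$ {\it The errors are i.i.d. Their law may depend on $n$, but it converges weakly and has a bounded $q$th absolute moment for some $q>2$. Moreover $D_i=\beta_i+\sum_jS_{ij}(\eps_j-\esp\eps_j)$ with nonrandom $\beta_i$ and $S_{ij}$, and}
$$
\max_i|D_i|\to0\ \mbox{\it in probability},\qquad w\ln n\to0,\qquad
\frac1n\sum_{j}\Big(\sum_iS_{ij}-\one(j\in\cN)\Big)^2\to0 .
$$

\noindent The last three assumptions concern the estimator (\ref{NW}) with a random design.

\medskip\noindent$\bf(A_5)$ {\it The $X_i$ are i.i.d.\ with density $g$, and $\cX_0$ is a bounded Borel set of positive measure. On a neighbourhood of its closure, $m$ and $g$ are continuous and $g>0$.}

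\medskip\noindent$\bf(A_6)$ {\it The errors are i.i.d., centred and independent of the covariates, and $\esp|\eps|^q<\infty$ for some $q>2$. Their density $f$ is $C^2$, and $f,f',f''$ are bounded.}

\medskip\noindent$\bf(A_7)$ {\it $K_0$ is bounded, has compact support and integrates to one. The bandwidth satisfies $b_0\to0$ and $n^{1-1/q}b_0^d/\ln n\to\infty$.}

\section{Main results}

\begin{thm}\label{Finite}
Assume $(A_1)$--$(A_3)$. There are $\eta,C>0$, depending only on $L$ and $\rho$, such that the following statements hold with
$$
\pi_n=\prob\big(\max_i|D_i|>\eta\big)+2n\exp(-\eta/w).
$$
\begin{itemize}
\item[(i)] For every Borel set $B\subset J$,
$\ \tv(\Xi_B,\Pi_B)+\tv(\Xi_B,\Xi_B^*)\le C(|B|+\pi_n)$.
\item[(ii)] If all bins have length at most $h$, then $\tv(\Xi_J,\cR\Xi_J)\le C(h+\pi_n)$.
\item[(iii)] For every measurable set $E$ of configurations,
$\ \prob(\Xi_J\in E)\le2\pi_n+C/\ln\big(1/\prob(\Pi_J\in E)\big)$.
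\end{itemize}
\end{thm}

When $\pi_n\to0$, part (i) says that the residuals in any shrinking window are asymptotically those of an i.i.d.\ sample, however slowly the window shrinks. By (ii), on a fixed interval all their dependence is carried by a coarse histogram. By (iii), any property which holds with probability tending to one for a Poisson sample does so for the residuals. The next theorem identifies the remaining dependence as a single recentring.

\begin{thm}\label{Global}
Assume $(A_1)$--$(A_4)$. Let $f^\circ=f_n^\circ$ be densities which satisfy the conditions put on the error density in $(A_1)$ and $(A_4)$, with the same limit law and possibly a larger $L$. Then
$$
\tv\big(\Xi_J,\Xi_J^\circ[f^\circ]\big)\to0
\quad\mbox{if and only if}\quad
n\int_J(\bar f-f^\circ)^2\to0 .
$$
The choice $f^\circ=\bar f$ is always allowed, so that $\tv(\Xi_J,\Xi^\circ_J[\bar f])\to0$.
\end{thm}

In the next theorem, $\bar f$ and the distances are conditional on the covariates, and limits are in probability.

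\begin{thm}\label{Kernel}
Consider (\ref{NW}) under $(A_5)$--$(A_7)$, in any dimension $d$. Let $J$ be a compact interval with $f>0$ on $J$ and $\prob(\eps\in J)\int|K_0|<1$. The last condition is automatic if $K_0\ge0$.
\begin{itemize}
\item[(i)] $\tv(\Xi_J,\Xi_J^\circ[\bar f])\to0$.
\item[(ii)] For the centred true errors, $\tv(\Xi_J,\Xi_J^\circ[f])\to0$ if and only if $n\int_J(\bar f-f)^2\to0$.
\item[(iii)] Let $B_n\subset J$ and $|B_n|\to0$. The distance between $\Xi_{B_n}$ and the restriction of $\sum_{i\in\cN}\delta_{\eps_i}$ to $B_n$ tends to zero if and only if $n\int_{B_n}(\bar f-f)^2\to0$.
\item[(iv)] If $m$ and $g$ are $C^2$ near the closure of $\cX_0$ and $K_0$ is symmetric, then
$$\sup_{\Rit}|\bar f-f|=O_\prob\Big(b_0^2+\frac1{nb_0^d}\Big).$$
\end{itemize}
\end{thm}

For example, suppose in (iv) that $d=1$, $nb_0^4\to0$ and $nb_0^2\to\infty$. Then every statistic of $\Xi_J$ has the same limit law as if it were computed from the centred true errors. Consider now the estimator
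$$
\widehat f_n(e)=\frac1{Nb_1}\sum_{i\in\cN}K_1\Big(\frac{\widehat\eps_i-e}{b_1}\Big).
$$

\begin{cor}\label{Dens}
Consider (\ref{NW}) under $(A_5)$--$(A_7)$.
\begin{itemize}
\item[(i)] Let $J$ be as in Theorem \ref{Kernel}. On a suitable probability space there are $\zeta_n=O_\prob(n^{-1/2})$ and variables $\eps_i^*$, i.i.d.\ with density $\bar f$ given the covariates, with the following property. With probability tending to one,
$$
\widehat f_n(e)=\frac1{Nb_1}\sum_{i=1}^NK_1\Big(\frac{\eps^*_i-e-\zeta_n}{b_1}\Big)
$$
simultaneously for all $K_1$, $b_1$ and $e$ such that $e+b_1\operatorname{supp}K_1\subset J$.
\item[(ii)] Let $f(e)>0$, let $K_1$ be bounded and measurable with compact support, and let $b_1\to0$ and $nb_1\to\infty$. Then
$$
\sqrt{Nb_1}\Big(\widehat f_n(e)-\int K_1(v)\bar f(e+b_1v)\,dv\Big)
$$
converges in law to a centred normal variable of variance $f(e)\int K_1^2$.
\item[(iii)] If moreover $K_1$ is symmetric with integral one and the conditions of Theorem \ref{Kernel}(iv) hold, then
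$$
\widehat f_n(e)-f(e)=O_\prob\Big(b_1^2+\frac1{\sqrt{nb_1}}+b_0^2+\frac1{nb_0^d}\Big).
$$
\end{itemize}
\end{cor}

The limit theorem of Samb (2010) requires $K_1\in C^3$ and $nb_0^db_1^3\to\infty$, and the rate $n^{-2/5}$ is obtained there for $d\le2$. Part (ii) needs no smoothness of $K_1$ and no relation between the bandwidths. For $q>5/2$, part (iii) gives the rate $n^{-2/5}$ for $d\le3$ with $b_0=b_1=n^{-1/5}$. This is the range of dimensions found by Gy\"orfi and Walk (2013) for partitioning estimates.

The theorems do not cover statistics which use the pairing of residuals with covariates. The following examples explain three other features of the statements.

\medskip\noindent{\it The interval $J$ cannot be replaced by $\Rit$.} The points of $\Xi^\circ$ have a nonrandom sum. The sum of the residuals has a density, unless $\sum_iS_{ij}=\one(j\in\cN)$ for all $j$. Apart from this case the distance on $\Rit$ equals one.

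\medskip\noindent{\it The logarithm in $w\ln n\to0$ is needed.} Let $m=0$, let $0$ be interior to $J$, and let $\widehat m_{in}$ average the other responses in a block of size $k\ge2$, so that $w=1/(k-1)$. The residuals of each block sum to zero. If $k/\ln n$ is small enough, then with probability tending to one some block has all its errors near $0$, and hence all its residuals in $J$. Almost surely, no $k$ points of $\Xi^\circ$ or of $\cR\Xi_J$ sum to zero. Both distances therefore tend to one.

\medskip\noindent{\it The order $|B|$ is optimal.} Take standard normal errors, a single block and $B=[1,1+b]$. Put $p=\int_Bf$ and $a=\int_Bxf(x)dx$. By (\ref{CLTall}) below, the number of residuals in $B$ is asymptotically normal with variance $n\{p(1-p)-a^2\}$. For $\Xi^*$ the mean is the same and the asymptotic variance is $np(1-p)$. For small $b$, the two limit laws are at a distance of order $a^2/p\asymp b$.

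\section{Intermediate results for the theorems}

Let $\Upsilon$ be a simple point process on a set $B$, with $\esp\Upsilon(B)^2<\infty$. We call integrable random functions $c,c_2\ge0$ \emph{insertion fields} of $\Upsilon$ if, for all bounded measurable $\Psi$,
\begin{align}
\esp\sum_{x\in\Upsilon}\Psi(x,\Upsilon-\delta_x)&=\esp\int_B\Psi(x,\Upsilon)\,c(x)\,dx,\label{P1}\\
\esp\sum_{x,y\in\Upsilon,\ x\ne y}\Psi(x,y,\Upsilon-\delta_x-\delta_y)&=\esp\iint_{B^2}\Psi(x,y,\Upsilon)\,c_2(x,y)\,dx\,dy.\label{P2}
\end{align}
The fields need not be functions of $\Upsilon$, and they remain insertion fields when $\Upsilon$ is restricted to a subset. By the Mecke formula, $\Pi$ has the fields $\lambda(x)$ and $\lambda(x)\lambda(y)$. Set
$$
\Gamma(x,y)=c_2(x,y)-c(x)\lambda(y)-\lambda(x)c(y)+\lambda(x)\lambda(y),\qquad u=c/\lambda .
$$

\begin{lem}\label{Fields}
Assume $(A_1)$--$(A_3)$. There are $\eta,C>0$, depending only on $L$ and $\rho$, such that the following holds when $\pi_n\le1/2$. On $J$ we have $n/C\le\lambda\le Cn$ and $|\lambda'|\le Cn$. There is a point process $\Upsilon$ on $J$ with $\prob(\Upsilon\ne\Xi_J)\le\pi_n$, whose law is absolutely continuous with respect to that of $\Pi_J$. It has insertion fields such that $c$ is $C^1$ and, for all $x,y\in J$,
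\begin{gather}
\esp(c(x)-\lambda(x))^2+\esp(c'(x)-\lambda'(x))^2\le Cn,
\qquad|\esp c(x)-\lambda(x)|\le C\sqrt{n\pi_n},\label{F1}\\
|c'(x)|\le Cc(x),\qquad|c_2(x,y)-c(x)c(y)|\le Cn.\label{F2}
\end{gather}
\end{lem}

\begin{lem}\label{Poisson}
If $\Upsilon$ has insertion fields on $B$, and $\lambda>0$ on $B$, then
$$
\tv(\Upsilon,\Pi_B)\le\Big(\int_B\frac{(\esp c-\lambda)^2}{\lambda}\Big)^{1/2}
+\esp\Big[\Big(\iint_{B^2}\frac{\Gamma(x,y)^2}{\lambda(x)\lambda(y)}\,dx\,dy\Big)^{1/2}\Big].
$$
\end{lem}

\begin{lem}\label{Redraw}
Suppose that $\lambda>0$ on $J$, that $\Upsilon$ satisfies (\ref{P1}) on $J$, and that its law has a density $\ell$ with respect to that of $\Pi_J$. Let $\nu(\cdot|x)$ be the density $\bar f$ conditioned on the bin of $x$. Then
\begin{align}
\tv(\Upsilon,\cR\Upsilon)^2&\le2\iint_{J^2}\esp\big(\sqrt{u(x)}-\sqrt{u(y)}\big)^2\,\nu(y|x)\lambda(x)\,dy\,dx,\label{R1}\\
\esp[\ell(\Pi_J)\ln\ell(\Pi_J)]&\le\int_J\esp(u(x)-1)^2\,\lambda(x)\,dx.\label{R2}
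\end{align}
\end{lem}

\begin{lem}\label{CLT}
Assume $(A_1)$, $(A_2)$ and $(A_4)$, and let $\eps$ have the limit law of the errors. For $\phi\in C_c^\infty(\Rit)$, the variable $N^{-1/2}(\Xi(\phi)-\int\phi\lambda)$ converges in law to a centred normal variable of variance
$$\sigma^2(\phi)=\Var\big(\phi(\eps)-\eps\,\esp\phi'(\eps)\big).$$
\end{lem}

\begin{lem}\label{Lattice}
Let $M_n$ and $\widetilde M_n$ be random vectors in $\mathbb Z^K$, with $K$ fixed and $N=N_n\to\infty$. Suppose that $(M_n-a_n)/\sqrt N$ and $(\widetilde M_n-a_n)/\sqrt N$ have the same limit law for some $a_n\in\Rit^K$. Suppose also that $\tv(M_n,M_n+\mathbf e_k)=O(N^{-1/2})$ for each coordinate vector $\mathbf e_k$, and likewise for $\widetilde M_n$. Then $\tv(M_n,\widetilde M_n)\to0$.
\end{lem}

\begin{lem}\label{Weights}
Under $(A_5)$--$(A_7)$, the estimator (\ref{NW}) has $w=O_\prob(1/(nb_0^d))$. Moreover, in probability over the covariates,
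\begin{gather*}
N/n\to\prob(X\in\cX_0),\qquad\max_{i\in\cN}|\widehat g_{in}-g(X_i)|\to0,\qquad\max_i|\beta_i|\to0,\\
\Big(\|W\|-\int|K_0|\Big)_+\to0,\qquad\frac1n\sum_{j}\Big(\sum_iS_{ij}-\one(j\in\cN)\Big)^2\to0 .
\end{gather*}
\end{lem}

\noindent These six lemmas are proved in the appendix.

\section{Proofs of the main results}

\subsection*{Proof of Theorem \ref{Finite}}

We may assume $\pi_n\le1/2$. Replacing $\Xi_J$ by the process $\Upsilon$ of Lemma \ref{Fields} changes each left-hand side by at most $2\pi_n$.

For (i), note that (\ref{F2}) gives
\begin{equation}\label{Gam}
|\Gamma(x,y)|\le|c(x)-\lambda(x)|\,|c(y)-\lambda(y)|+Cn .
\end{equation}
Lemma \ref{Poisson} and (\ref{F1}) then yield
$$
\tv(\Upsilon_B,\Pi_B)\le C\sqrt{\pi_n|B|}+\int_B\frac{\esp(c-\lambda)^2}{\lambda}+C|B|\le C(|B|+\pi_n).
$$
Given their numbers of points, $\Pi_B$ and $\Xi_B^*$ have the same law. These numbers are Poisson$(Np)$ and binomial$(N,p)$, with $p=\int_B\bar f\le L|B|$. Their distance is at most $p$ (Barbour and Hall, 1984), and (i) follows.

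For (ii), write $u'=(c'-\lambda')/\lambda-(c-\lambda)\lambda'/\lambda^2$. By Lemma \ref{Fields},
\begin{equation}\label{ubound}
\esp(u(x)-1)^2+\esp u'(x)^2\le C/n,\qquad|u'(x)|\le Cu(x).
\end{equation}
Let $x$ and $y$ be in the same bin. If $u(x)\ge1/2$, then $(\sqrt{u(x)}-\sqrt{u(y)})^2\le2(u(x)-u(y))^2$, and the right-hand side has mean at most $Ch^2/n$. The event $u(x)<1/2$ has probability at most $C/n$. On it, the second bound in (\ref{ubound}) and $|J|\le L$ give $(\sqrt{u(x)}-\sqrt{u(y)})^2\le Ch^2$. Hence the expectation in (\ref{R1}) is at most $Ch^2/n$. Since $\int\lambda\le n$, this proves (ii).

For (iii), the Kullback--Leibler divergence in (\ref{R2}) is at most $C$ by (\ref{ubound}). It is at least the divergence on the partition $\{E,E^c\}$, and hence at least $\prob(\Upsilon\in E)\ln(1/\prob(\Pi_J\in E))-\ln2$. \eop

\subsection*{Proof of Theorem \ref{Global}}

{\it The comparison process.} We first check that $\bar f$ is allowed. Since $\max_i|D_i|\to0$ in probability, the difference between $\bar f$ and the error density tends to zero uniformly, and the two have the same weak limit. The derivative bounds pass to $\bar f$ by averaging. As $\Var(D_i)\le Cw\to0$, we also have $\max_i|\beta_i|\to0$. So $\esp|D_i|^q\le C$, and $\bar f$ has a bounded $q$th moment.

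Now let $f^\circ$ be allowed, with mean $\mu$, and put $\widetilde\eps_i=\mu+(1-1/N)(\eps_i^*-\mu)$. The points of $\Xi^\circ[f^\circ]$ are
$$
\widetilde\eps_i-\frac1{N-1}\sum_{j\ne i}(\widetilde\eps_j-\mu),\qquad i=1,\dots,N .
$$
These are leave-one-out residuals whose weight matrix has all row and column sums equal to one. For large $n$ they satisfy $(A_1)$--$(A_4)$, with sample size $N$ and a larger $L$. We mark the corresponding objects with a tilde, and write $\widetilde f$ for their marginal density. The density of $\widetilde\eps_i$ is $f^\circ+O(1/N)$ on $I$, and the subtracted term is centred with variance $O(1/N)$. Hence $\widetilde f=f^\circ+O(1/N)$ on $J$. It remains to prove that $\tv(\Xi_J,\widetilde\Xi_J)\to0$ if and only if
$$
\alpha_n:=\sqrt N\,\|\bar f-\widetilde f\|_{L^2(J)}\to0 .
$$
Since $\pi_n,\widetilde\pi_n\to0$, we may work with the processes $\Upsilon$ and $\widetilde\Upsilon$ of Lemma \ref{Fields}.

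\medskip\noindent{\it Linear statistics.} For a bounded function $\phi$ on $J$, put $G(\phi)=N^{-1/2}(\Upsilon(\phi)-\int\phi\lambda)$. By (\ref{P1}) and (\ref{P2}),
$$
N\,\esp G(\phi)^2=\int\phi^2\,\esp c+\iint\phi(x)\phi(y)\,\esp\Gamma(x,y)\,dx\,dy .
$$
So (\ref{P1}), (\ref{F1}) and (\ref{Gam}) give
\begin{equation}\label{L2}
\esp G(\phi)^2\le C\|\phi\|_{L^2(J)}^2,\qquad|\esp G(\phi)|\le C\sqrt{\pi_n}\,\|\phi\|_{L^2(J)} .
\end{equation}
Smooth functions supported in the interior of $J$ are dense in $L^2(J)$. By Lemma \ref{CLT} and (\ref{L2}), the quadratic form $\sigma^2$ extends continuously to $L^2(J)$, and
\begin{equation}\label{CLTall}
G(\phi)\ \mbox{is asymptotically centred normal with variance }\sigma^2(\phi)
\end{equation}
for every fixed bounded $\phi$. The same holds for $\widetilde G$, with the same $\sigma^2$.

\medskip\noindent{\it Sufficiency.} Let $\alpha_n\to0$. Fix a partition of $J$ into bins $B_1,\dots,B_K$ of equal length $h$. Let $M$ and $\widetilde M$ be the vectors of bin counts of $\Upsilon$ and $\widetilde\Upsilon$, and put $\lambda_k=\int_{B_k}\lambda$. By (\ref{CLTall}) and the Cram\'er--Wold device, $M$ and $\widetilde M$ have the same limit law after centring at $(\lambda_k)_k$ and division by $\sqrt N$. For $0\le\Psi\le1$, (\ref{P1}) gives $\esp[M_k\Psi(M-\mathbf e_k)]=\esp[\Psi(M)\int_{B_k}c]$. Therefore
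$$
\lambda_k\,\big|\esp\Psi(M-\mathbf e_k)-\esp\Psi(M)\big|\le\esp|M_k-\lambda_k|+\esp\Big|\int_{B_k}(c-\lambda)\Big|\le C\sqrt n .
$$
As $\lambda_k\ge nh/C$, we get $\tv(M,M+\mathbf e_k)=O(N^{-1/2})$, and likewise for $\widetilde M$. Lemma \ref{Lattice} gives
$$
\tv(\cR\Upsilon,\cR\widetilde\Upsilon)\le\tv(M,\widetilde M)\to0 .
$$
Let $\widetilde\cR$ redraw from $\widetilde f$ instead of $\bar f$. Both densities are bounded above and away from zero on $J$. For one point, the squared Hellinger distance between the two redrawing laws is thus at most $C(h)\alpha_n^2/N$. There are at most $N$ points in $\widetilde\Xi_J$, so $\tv(\cR\widetilde\Xi_J,\widetilde\cR\widetilde\Xi_J)\to0$. Applying Theorem \ref{Finite}(ii) to both processes, we obtain $\limsup\tv(\Xi_J,\widetilde\Xi_J)\le Ch$, with $C$ independent of $h$. Let $h\to0$.

\medskip\noindent{\it Necessity.} Couple $\Upsilon$ and $\widetilde\Upsilon$ so that they agree on an event $E_n$ of probability tending to one. If $\alpha_n\neq0$, take $\phi=(\bar f-\widetilde f)/\|\bar f-\widetilde f\|_{L^2(J)}$. Then $\widetilde G(\phi)-G(\phi)=\alpha_n$ on $E_n$. By (\ref{L2}) and the Cauchy--Schwarz inequality,
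$$
\alpha_n\prob(E_n)\le|\esp\widetilde G(\phi)|+|\esp G(\phi)|+C\,\prob(E_n^c)^{1/2}\to0 .
$$
Hence $\alpha_n\to0$. \eop

\subsection*{Proof of Theorem \ref{Kernel}}

Choose $\rho$ so small that $f>0$ on $I$ and $\prob(\eps\in I)\int|K_0|<1$. By passing to subsequences, we may treat the design as a deterministic sequence along which the limits of Lemma \ref{Weights} hold and $wn^{1/q}\ln n\to0$. Then $(A_1)$--$(A_3)$ hold for large $n$.

For $(A_4)$ it remains to bound $\max_i|D_i|$. With probability tending to one, no $|\eps_j|$ exceeds $n^{1/q}$. The truncated errors $\eps_j^t=\eps_j\one(|\eps_j|\le n^{1/q})$ have mean $o(1)$. For fixed $s>0$, Bernstein's inequality gives
$$
\prob\Big(\max_i\Big|\sum_jS_{ij}(\eps_j^t-\esp\eps_j^t)\Big|>s\Big)\le2n\exp\Big(-\frac{s^2}{C(w+swn^{1/q})}\Big)\to0 .
$$
So $(A_4)$ holds, and (i) and (ii) follow from Theorem \ref{Global}.

For (iii), apply Theorem \ref{Finite}(i) to the residuals, and also to the errors, for which $D_i=0$. The two processes may then be replaced by Poisson processes on $B_n$ of intensities $N\bar f$ and $Nf$. Their Hellinger affinity is $\exp\{-\frac N2\int_{B_n}(\bar f^{1/2}-f^{1/2})^2\}$. Both densities are bounded above and away from zero on $J$, which gives (iii).

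For (iv), a Taylor expansion of $f(x+D_i)$ at $x+\beta_i$ gives
$$
\sup_\Rit|\bar f-f|\le\frac CN\sum_{i\in\cN}\big(|\beta_i|+\Var(D_i)\big)\le\frac CN\sum_{i\in\cN}|\beta_i|+C\|W\|w .
$$
Now let the design be random. We have
$$
\widehat g_{in}\beta_i=\frac1{nb_0^d}\sum_{j\ne i}\big(m(X_j)-m(X_i)\big)K_0\Big(\frac{X_j-X_i}{b_0}\Big).
$$
Given $X_i\in\cX_0$, this has mean $O(b_0^2)$, by the symmetry of $K_0$, and variance $O(b_0^2/(nb_0^d))$, uniformly in $X_i$. Its first absolute moment is therefore $O(b_0^2+1/(nb_0^d))$. Markov's inequality and Lemma \ref{Weights} finish the proof. \eop

\subsection*{Proof of Corollary \ref{Dens}}

Part (i) follows from Theorem \ref{Kernel}(i) by maximal coupling, with $\zeta_n=\bar\eps^*-\int x\bar f(x)dx$. For (ii), take a short interval $J$ around $e$. The estimator depends only on $\Xi_B$ for an interval $B$ of length $O(b_1)$. By Theorem \ref{Finite}(i), whose assumptions were checked above, we may replace $\Xi$ by $\Xi^*$. Then $Nb_1\widehat f_n(e)$ is a sum of $N$ bounded i.i.d.\ variables. Each has variance $b_1(f(e)\int K_1^2+o(1))$, since $\bar f\to f$ uniformly, and Lindeberg's theorem applies. Part (iii) follows from (ii), Theorem \ref{Kernel}(iv) and the identity $\int K_1(v)f(e+b_1v)dv=f(e)+O(b_1^2)$. \eop

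\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix: Proof of the intermediate results}

\subsection*{Proof of Lemma \ref{Fields}}

The vector of residuals need not have a density. We first modify it outside $J$ so that it has a regular conditional density on a cube.

\medskip\noindent{\it Step 1. A change of variables.} Let $\chi:\Rit\to[0,1]$ be smooth, equal to $1$ on $J^{\rho/3}$ and to $0$ outside $J^{2\rho/3}$, with derivatives bounded in terms of $\rho$. Choose $\eta>0$ with
$$
2\eta\le\rho/3,\qquad2\eta\sup|\chi'|\le1/(4L),\qquad\eta\le1/(2L^3).
$$
On $J$ we have $\bar f\ge(1-\pi_n)/L$, and the bounds on $\lambda$ follow. Let $\tau$ be smooth with bounded derivatives, and such that $\tau(t)=t$ for $|t|\le\eta$, $|\tau|\le2\eta$ and $|\tau'|\le1$. Put
$$
Z_i=\eps_i-\chi(\eps_i)\tau(D_i),\qquad A=\{i\in\cN:\eps_i\in I\},\qquad\theta_i=\prob(\eps_i\in I)\ge2\rho/L .
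$$
Let $i\in\cN$. If either $Z_i$ or $\eps_i-\tau(D_i)$ lies in $J$, then $\eps_i\in J^{\rho/3}$. In that case $i\in A$ and the two quantities are equal. In particular, when $\max_i|D_i|\le\eta$, the points $(Z_i)_{i\in A}$ which lie in $J$ are exactly those of $\Xi_J$.

Let $\cG$ be generated by $A$ and $(\eps_j)_{j\notin A}$. Given $\cG$, the variables $(\eps_i)_{i\in A}$ are independent with densities $f_i\one_I/\theta_i$. Let $W_A$ be the submatrix of $W$ indexed by $A\times A$, and let
$$
\Omega=\{\|W_A\|\le1-1/(2L)\}\in\cG .
$$
The sum $\sum_jW_{ij}\one(j\in A)$ has mean at most $1-1/L$ by $(A_3)$, and $\sum_jW_{ij}^2\le Lw$. The same holds for columns. Hoeffding's inequality gives $\prob(\Omega^c)\le2n\exp(-1/(2L^3w))\le2n\exp(-\eta/w)$.

Condition on $\cG$ and suppose that $\Omega$ holds. For $t\in\Rit^A$, put
$$
F_i(t)=\chi(t_i)\,\tau\big(D_i(t,(\eps_j)_{j\notin A})\big),\qquad T(t)=t-F(t),\qquad Q=(\partial_jF_i)_{i,j\in A}.
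$$
We say that a matrix-valued function is \emph{dominated} if its entries are bounded in absolute value by those of a single matrix of norm at most $C$. That matrix may depend on $\cG$. Sums, products and transposes of dominated functions are dominated.

Entrywise, $|Q|\le\bar Q:=\Id/(4L)+W_A$, and $\|\bar Q\|\le1-1/(4L)$. Hence $F$ is a contraction for the supremum norm, and $T$ is a $C^3$ diffeomorphism of $\Rit^A$. The matrix $V=(\Id-Q)^{-1}$ is dominated by $R=\sum_{k\ge0}\bar Q^k$, with $\|R\|\le4L$. Since $T_i(t)\in I$ if and only if $t_i\in I$, the map $T$ sends $I^A$ onto itself. So $Z=(Z_i)_{i\in A}$ has a positive density $e^H$ on $I^A$, where
$$
H(T(t))=\Phi(t):=\sum_{i\in A}\ln\frac{f_i(t_i)}{\theta_i}-\ln\det(\Id-Q(t)).
$$

\noindent{\it Step 2. Derivatives of $H$.} We claim that on $I^A$,
\begin{equation}\label{Hess}
|\partial_jH|\le C,\qquad|\partial_j\partial_kH|\le\bar H_{jk},\qquad\mbox{for a matrix $\bar H$ with }\|\bar H\|\le C .
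\end{equation}
If two arrays share exactly one index, the norm of their entrywise product is at most the product of their norms. By the Leibniz and chain rules and $(A_2)$, the arrays
$$
a_{ijk}=\sup|\partial_j\partial_kF_i|,\qquad a_{ijkl}=\sup|\partial_j\partial_k\partial_lF_i|
$$
therefore have norm at most $C$. Differentiating the determinant gives
\begin{align*}
\partial_j\Phi&=(\ln f_j)'(t_j)+\Tr(V\,\partial_jQ),\\
\partial_j\partial_k\Phi&=\one(j=k)(\ln f_j)''(t_j)+\Tr(V\,\partial_j\partial_kQ)+\Tr(V\,\partial_kQ\,V\,\partial_jQ).
\end{align*}
The derivatives of $\ln f_j$ are bounded on $I$ by $(A_1)$. Every entry of $V$ is at most $4L$ in absolute value. The three traces are thus bounded, in order, by
$$
4L\sum_{i,l}a_{ilj},\qquad4L\sum_{i,l}a_{iljk},\qquad4L\sum_{r,s}\Big(\sum_ia_{irk}\Big)R_{rs}\Big(\sum_la_{slj}\Big).
$$
The first expression is at most $C$. The second is a matrix of norm at most $C$, and the third is a product of three such matrices. Thus $\nabla\Phi$ has bounded entries and $\nabla^2\Phi$ is dominated. Differentiating $\Phi=H\circ T$ gives, at the point $T(t)$,
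$$
\nabla H=V^\top\nabla\Phi,\qquad\nabla^2H=V^\top\Big(\nabla^2\Phi+\sum_i\partial_iH\,\nabla^2F_i\Big)V .
$$
The first identity bounds $\partial_jH$. The sum over $i$ in the second is then dominated by $(C\sum_ia_{ijk})_{j,k}$. This proves (\ref{Hess}).

\medskip\noindent{\it Step 3. The fields.} On $\Omega^c$, let $\Upsilon$ be an independent copy of $\Pi_J$, with $c=\lambda$ and $c_2(x,y)=\lambda(x)\lambda(y)$. On $\Omega$, let $\Upsilon$ consist of the $Z_i$, $i\in A$, which lie in $J$. By Step 1, $\prob(\Upsilon\ne\Xi_J)\le\pi_n$. The law of $\Upsilon$ is absolutely continuous with respect to that of $\Pi_J$, because $Z$ has a conditional density and $\lambda>0$ on $J$.

Let $\kappa$ be a smooth probability density supported in $I\setminus J$, with $\kappa,|\kappa'|\le C$. Write $Z^{i\to x}$ for $Z$ with its $i$th coordinate replaced by $x$. On $\Omega$, define
\begin{gather*}
c(x)=\sum_{i\in A}\gamma_i(x),\qquad\gamma_i(x)=\kappa(Z_i)\,e^{H(Z^{i\to x})-H(Z)},\\
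c_2(x,y)=\sum_{i,k\in A,\ i\ne k}\kappa(Z_i)\kappa(Z_k)\,e^{H(Z^{i\to x,\,k\to y})-H(Z)} .
\end{gather*}
Let $\xi(z)$ be the configuration formed by the coordinates of $z$ which lie in $J$. Given $\cG$, the contribution of the index $i$ to the left-hand side of (\ref{P1}) is
$$
\int\!\!\int_J\Psi(x,\xi(z_{-i}))\,e^{H(z^{i\to x})}\,dx\,dz_{-i}
=\int\!\!\int_J\Psi(x,\xi(z))\,\kappa(z_i)\,e^{H(z^{i\to x})}\,dx\,dz .
$$
Here we inserted $\int\kappa(z_i)dz_i=1$, and used $\xi(z)=\xi(z_{-i})$ when $\kappa(z_i)\ne0$. The right-hand side equals $\esp[\int_J\Psi(x,\Upsilon)\gamma_i(x)dx\,|\,\cG]$. Together with the Mecke formula on $\Omega^c$, this proves (\ref{P1}). Inserting $\kappa$ for two coordinates proves (\ref{P2}).

On $\Omega^c$, (\ref{F2}) is immediate. On $\Omega$, (\ref{Hess}) and $|I|\le L$ give $\gamma_i\le C$. Also $\gamma_i'(x)=\gamma_i(x)\,\partial_iH(Z^{i\to x})$, so $|c'|\le Cc$. The term $(i,k)$ of $c_2$ is $\gamma_i(x)\gamma_k(y)e^{\Delta_{ik}}$, where
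$$
\Delta_{ik}=H(Z^{i\to x,\,k\to y})-H(Z^{i\to x})-H(Z^{k\to y})+H(Z),\qquad|\Delta_{ik}|\le L^2\bar H_{ik}\le C .
$$
Hence $|c_2(x,y)-c(x)c(y)|\le Cn+C\sum_{i,k}\bar H_{ik}\le Cn$, and (\ref{F2}) holds.

\medskip\noindent{\it Step 4. Moments.} On $\Omega$, regard $\gamma_i(x)$ and $\gamma_i'(x)$ as functions of $Z$. Their derivatives in $Z_i$ are bounded by $C$. For $j\ne i$, their derivatives in $Z_j$ are bounded by $C\bar H_{ij}$, because
$$
|\partial_jH(Z^{i\to x})-\partial_jH(Z)|\le L\bar H_{ij},\qquad|\partial_i\partial_jH|\le\bar H_{ij}.
$$
Summing over $i$, all partial derivatives of $c(x)$ and $c'(x)$ in $Z$ are bounded by $C$. The absolute column sums of $\Id-Q$ are at most $2$, so the derivatives in $(\eps_k)_{k\in A}\in I^A$ are also bounded. By the Efron--Stein inequality,
\begin{equation}\label{CondVar}
\Var(c(x)\,|\,\cG)+\Var(c'(x)\,|\,\cG)\le Cn\quad\mbox{on }\Omega .
\end{equation}
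To study the conditional mean, put
$$
\Lambda_1(x)=\sum_{i\in\cN}\frac{\one(\eps_i\in I)}{\theta_i}f_i(x+\tau(D_i)),\qquad
\Lambda_2(x)=\sum_{i\in\cN}\big\{f_i(x+\tau(D_i))-f_i(x+D_i)\big\}.
$$
On $\Omega$, Step 3 shows that $\esp[c(x)|\cG]$ is the sum of the conditional densities of the $Z_i$, $i\in A$, at $x\in J$. By Step 1 we may replace $Z_i$ here by $\eps_i-\tau(D_i)$. Since $D_i$ does not depend on $\eps_i$, it follows that on $\Omega$,
\begin{equation}\label{CondMean}
\esp[c(x)|\cG]=\esp[\Lambda_1(x)|\cG].
\end{equation}
Both sides are $C^1$ in $x$, so the identity holds everywhere on $J$ and may be differentiated. The independence of $D_i$ and $\eps_i$ also gives $\esp\Lambda_1-\lambda=\esp\Lambda_2$.

Changing one error by $\Delta$ changes each of $\Lambda_1,\Lambda_1',\Lambda_2,\Lambda_2'$ by at most $C(1+|\Delta|)$, by $(A_1)$ and $\|W\|\le L$. By Efron--Stein, all four have variance at most $Cn$. Since $\Lambda_2$ vanishes outside an event of probability at most $\pi_n\le1/2$, we have $(\esp\Lambda_2)^2\le\pi_n\esp\Lambda_2^2$. Hence
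$$
(\esp\Lambda_2)^2\le2\pi_n\Var(\Lambda_2)\le Cn\pi_n,
$$
and likewise for $\Lambda_2'$. Thus $\esp(\Lambda_1-\lambda)^2+\esp(\Lambda_1'-\lambda')^2\le Cn$. With (\ref{CondVar}) and (\ref{CondMean}), this gives the first bound in (\ref{F1}). The second follows from
$$
\esp c-\lambda=\esp[\one_\Omega(\Lambda_1-\lambda)]=\esp\Lambda_2-\esp[\one_{\Omega^c}(\Lambda_1-\lambda)]
$$
and the Cauchy--Schwarz inequality. \eop

\subsection*{Proof of Lemma \ref{Poisson}}

Write $\nabla_x\Psi(\xi)=\Psi(\xi+\delta_x)-\Psi(\xi)$, and let $\Pi^t$ be a Poisson process on $B$ of intensity $t\lambda$. The Fock space identity (Last and Penrose, 2011) states that, for square integrable $\Psi$,
$$
\Var\Psi(\Pi^t)=\sum_{k\ge1}\frac{t^k}{k!}\int_{B^k}\big(\esp\nabla_{x_1}\cdots\nabla_{x_k}\Psi(\Pi^t)\big)^2\prod_{j=1}^k\lambda(x_j)\,dx_j .
$$
For $0\le\Psi\le1$ and any finite configuration $\xi$, it gives
\begin{equation}\label{Fock}
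\int\big(\esp\nabla_x\Psi(\Pi^1)\big)^2\lambda(x)\,dx\le1,\qquad
\iint\big(\esp\nabla_x\nabla_y\Psi(\xi+\Pi^t)\big)^2\lambda(x)\lambda(y)\,dx\,dy\le\frac1{t^2}.
\end{equation}
Let $s\circ\xi$ be obtained by keeping each point of $\xi$ independently with probability $s$. Put $\psi(s,t)=\esp\Psi(s\circ\Upsilon+\Pi^t)$, where the thinning variables, $\Pi^t$ and $(\Upsilon,c,c_2)$ are independent. Given $\Upsilon$, the expectation is a polynomial in $s$ and a Poisson series in $t$. Since $\esp\Upsilon(B)^2<\infty$, it may be differentiated twice term by term. This gives
\begin{align*}
\partial_t\psi&=\esp\int\nabla_x\Psi(s\circ\Upsilon+\Pi^t)\,\lambda(x)\,dx,\\
\partial_s\psi&=\esp\sum_{x\in\Upsilon}\nabla_x\Psi\big(s\circ(\Upsilon-\delta_x)+\Pi^t\big)
=\esp\int\nabla_x\Psi(s\circ\Upsilon+\Pi^t)\,c(x)\,dx,
\end{align*}
by (\ref{P1}). In the same way, $\partial_t^2\psi$, $\partial_s\partial_t\psi$ and $\partial_s^2\psi$ are the expected integrals of $\nabla_x\nabla_y\Psi(s\circ\Upsilon+\Pi^t)$ against $\lambda(x)\lambda(y)$, $c(x)\lambda(y)$ and $c_2(x,y)$ respectively. The last one uses (\ref{P2}). So $\varphi(s)=\psi(s,1-s)$ satisfies
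\begin{align*}
\varphi'(0)&=\int\esp\nabla_x\Psi(\Pi^1)\,\big(\esp c(x)-\lambda(x)\big)\,dx,\\
\varphi''(s)&=\esp\iint\nabla_x\nabla_y\Psi(s\circ\Upsilon+\Pi^{1-s})\,\Gamma(x,y)\,dx\,dy .
\end{align*}
By Cauchy--Schwarz and (\ref{Fock}), $|\varphi'(0)|$ is at most the first term of the bound. In $\varphi''(s)$, integrate first over $\Pi^{1-s}$. The same argument shows that $(1-s)|\varphi''(s)|$ is at most the second term. Finally,
$$
\esp\Psi(\Upsilon)-\esp\Psi(\Pi_B)=\varphi(1)-\varphi(0)=\varphi'(0)+\int_0^1(1-s)\varphi''(s)\,ds .
$$
Taking the supremum over $\Psi$ proves the lemma. \eop

\subsection*{Proof of Lemma \ref{Redraw}}

Write $\Pi$ for $\Pi_J$, and let $v(x,\Upsilon)=\esp[u(x)|\Upsilon]$. By the Mecke formula, the left-hand side of (\ref{P1}) is $\esp\int\Psi(x,\Pi)\ell(\Pi+\delta_x)\lambda(x)dx$. The right-hand side is $\esp\int\Psi(x,\Pi)\ell(\Pi)v(x,\Pi)\lambda(x)dx$. Hence, almost everywhere,
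\begin{equation}\label{Ratio}
\ell(\Pi+\delta_x)=\ell(\Pi)\,v(x,\Pi).
\end{equation}
Let $M$ be the bin counts of $\Pi$. The law of $\cR\Upsilon$ has density $\esp[\ell|M]$. With $a=\esp[\sqrt\ell\,|M]$,
$$
\tv(\Upsilon,\cR\Upsilon)=\tfrac12\esp\big|\ell-\esp[\ell|M]\big|\le\esp|\ell-a^2|\le2\big(\esp(\sqrt\ell-a)^2\big)^{1/2}.
$$
Given $M$, the points of $\Pi$ are independent, with the densities $\nu$. The Efron--Stein inequality, the Mecke formula and (\ref{Ratio}) give in turn
\begin{align*}
\esp(\sqrt\ell-a)^2
&\le\frac12\,\esp\sum_{x\in\Pi}\int\Big(\sqrt{\ell(\Pi)}-\sqrt{\ell(\Pi-\delta_x+\delta_y)}\Big)^2\nu(y|x)\,dy\\
&=\frac12\iint\esp\Big(\sqrt{\ell(\Pi+\delta_x)}-\sqrt{\ell(\Pi+\delta_y)}\Big)^2\nu(y|x)\lambda(x)\,dy\,dx\\
&=\frac12\iint\esp\Big(\sqrt{v(x,\Upsilon)}-\sqrt{v(y,\Upsilon)}\Big)^2\nu(y|x)\lambda(x)\,dy\,dx .
\end{align*}
The function $(s,t)\mapsto(\sqrt s-\sqrt t)^2$ is convex, so Jensen's inequality lets us replace $v$ by $u$. This proves (\ref{R1}).

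For (\ref{R2}) we use the inequality of Wu (2000): if $F(\Pi)>0$ and $\esp F(\Pi)=1$, then
$$
\esp[F\ln F]\le\esp\int\frac{(\nabla_xF)^2}{F}\,\lambda(x)\,dx .
$$
Take $F=(1-t)\ell+t$ with $0<t<1$. By (\ref{Ratio}), $(\nabla_xF)^2/F\le\ell\,(v-1)^2$. Jensen's inequality, and Fatou's lemma as $t\to0$, give (\ref{R2}). \eop

\subsection*{Proof of Lemma \ref{CLT}}

Let $\gamma=\esp\phi'(\eps_1)$ and
$$
U=\sum_{i\in\cN}\big\{\phi(\eps_i-D_i)-\phi(\eps_i)+\gamma\eps_i\big\}.
$$
Replace $\eps_j$ by an independent copy $\eps_j+\Delta$, and let $D_i^{(j)}=D_i+S_{ij}\Delta$ be the new fitting errors. Put $\omega_j=\min(1,\max_i|D_i|+\max_i|D_i^{(j)}|)$. By the mean value theorem, $U$ changes by
$$
-\Delta\sum_iS_{ij}\big(\phi'(\eps_i)-\gamma\big)-\gamma\Delta\Big(\sum_iS_{ij}-\one(j\in\cN)\Big)+O\big((1+|\Delta|)\,\omega_j\big).
$$
Since $S_{jj}=0$, the first term has second moment at most $C\sum_iS_{ij}^2\le Cw$. The last term has second moment $o(1)$ uniformly in $j$, by H\"older's inequality, because $q>2$ and $\max_i|D_i|\to0$ in probability. The second moments of the middle terms sum to $o(n)$ by $(A_4)$. The Efron--Stein inequality gives $\Var(U)=o(n)$.

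As $\esp\Xi(\phi)=\int\phi\lambda$, the variable $\Xi(\phi)-\int\phi\lambda$ differs by $o_\prob(\sqrt N)$ from the centred sum of the i.i.d.\ variables $\phi(\eps_i)-\gamma\eps_i$, $i\in\cN$. These have bounded $q$th moments and their variance tends to $\sigma^2(\phi)$. Lyapunov's theorem concludes the proof. \eop

\subsection*{Proof of Lemma \ref{Lattice}}

This is a standard smoothing argument; see R\"ollin and Ross (2015) for quantitative results of this type. Fix $t>0$, and let $U$ be uniform on $\{1,\dots,\lceil t\sqrt N\rceil\}^K$ and independent of the other variables. By the triangle inequality, $\limsup\tv(M_n,M_n+U)\le Ct$, and likewise for $\widetilde M_n$. As the limit laws agree, Strassen's theorem gives a coupling with $|M_n-\widetilde M_n|_1=o_\prob(\sqrt N)$. Then
$$
\tv(M_n+U,\widetilde M_n+U)\le\esp\min\Big(1,\frac{|M_n-\widetilde M_n|_1}{t\sqrt N}\Big)\to0 .
$$
So $\limsup\tv(M_n,\widetilde M_n)\le2Ct$. Let $t\to0$. \eop

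\subsection*{Proof of Lemma \ref{Weights}}

The first limit is the law of large numbers. Let $\cX_1$ be a compact neighbourhood of the closure of $\cX_0$, inside an open set on which $m$ and $g$ are continuous and $g>0$. Let $k(x,y)$ be uniformly bounded and vanish for $|x-y|>Cb_0$. Since $nb_0^d/\ln n\to\infty$, Bernstein's inequality given $X_i$, a union bound and the continuity of $g$ yield
\begin{equation}\label{Bern}
\max_{i:X_i\in\cX_1}\Big|\frac1{nb_0^d}\sum_{j\ne i}k(X_i,X_j)-\frac{g(X_i)}{b_0^d}\int k(X_i,y)\,dy\Big|=o_\prob(1).
\end{equation}
The choice $k(x,y)=K_0((y-x)/b_0)$ gives the statement on $\widehat g_{in}$. The bound on $w$ follows, since $S_{ij}=K_0((X_j-X_i)/b_0)/(nb_0^d\widehat g_{in})$ for $i\in\cN$ and $j\neq i$. We also get $\widehat g_{in}=g(X_j)+o_\prob(1)$, uniformly over the pairs with $S_{ij}\ne0$.

Apply (\ref{Bern}) with $k(x,y)=|K_0(\pm(y-x)/b_0)|$. It shows that all row and column sums of $W$ are at most $\int|K_0|+o_\prob(1)$. Since $\beta_i=\sum_jS_{ij}(m(X_j)-m(X_i))$ and $m$ is uniformly continuous on $\cX_1$, this gives $\max_i|\beta_i|=o_\prob(1)$.

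Finally, the choice $k(x,y)=\one(y\in\cX_0)K_0((x-y)/b_0)$ gives, uniformly in $j$,
$$
\sum_iS_{ij}=\int K_0(v)\,\one(X_j-b_0v\in\cX_0)\,dv+o_\prob(1).
$$
As a function of $X_j$, the integral vanishes outside $\cX_1$ for large $n$ and converges to $\one_{\cX_0}$ in $L^2(\Rit^d)$. Since $g$ is bounded on $\cX_1$, Markov's inequality gives the last limit. \eop

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Akritas, M.G. and Van Keilegom, I. (2001). Non-parametric estimation of the residual distribution. {\it Scand. J. Statist.} 28.
\item Barbour, A.D. and Brown, T.C. (1992). Stein's method and point process approximation. {\it Stochastic Process. Appl.} 43.
\item Barbour, A.D. and Hall, P. (1984). On the rate of Poisson convergence. {\it Math. Proc. Cambridge Philos. Soc.} 95.
\item Cheng, F. (2005). Asymptotic distributions of error density and distribution function estimators in nonparametric regression. {\it J. Statist. Plann. Inference} 128.
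\item Decreusefond, L. and Vasseur, A. (2018). Stein's method and Papangelou intensity for Poisson or Cox process approximation. Preprint.
\item Efromovich, S. (2005). Estimation of the density of regression errors. {\it Ann. Statist.} 33.
\item Gy\"orfi, L. and Walk, H. (2013). Rate of convergence of the density estimation of regression residual. {\it Stat. Risk Model.} 30.
\item Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. Preprint.
\item Kontoyiannis, I., Harremo\"es, P. and Johnson, O. (2005). Entropy and the law of small numbers. {\it IEEE Trans. Inform. Theory} 51.
\item Last, G. and Penrose, M.D. (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. {\it Probab. Theory Related Fields} 150.
\item M\"uller, U.U., Schick, A. and Wefelmeyer, W. (2009). Estimating the error distribution function in nonparametric regression with multivariate covariates. {\it Statist. Probab. Lett.} 79.
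\item Plancade, S. (2009). Estimation of the density of regression errors by pointwise model selection. {\it Math. Methods Statist.} 18.
\item R\"ollin, A. and Ross, N. (2015). Local limit theorems via Landau--Kolmogorov inequalities. {\it Bernoulli} 21.
\item Samb, R. (2010). Nonparametric kernel estimation of the probability density function of regression errors using estimated residuals. arXiv:1010.0439.
\item Samb, R. (2012). Auxiliary results for ``Nonparametric kernel estimation of the probability density function of regression errors using estimated residuals''. arXiv:1203.5648.
\item Schuhmacher, D. and Stucki, K. (2014). Gibbs point process approximation: total variation bounds using Stein's method. {\it Ann. Probab.} 42.
\item Wu, L. (2000). A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. {\it Probab. Theory Related Fields} 118.
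\end{list}

\end{document}
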